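# Exact Lifts to Cones for Analytic Control Problems with One Input or Fully Curved Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal and minimax adaptive control on cones rest on the hypothesis that optimizing a linear cost over the input gives a linear function of a lifted state. We determine which problems have a finite-dimensional lift of this kind, under two assumptions. The optimal cost is analytic in the cost weights, and the weights can adjust the gradient and Hessian of the cost in the input independently. The second assumption is automatic for one input. Nothing is assumed about the dynamics or the set of states. A lift exists if and only if the states form finitely many groups, each of open-loop, polynomial or linear quadratic type. For one input, we also show that all linear relations between states with different optimal input laws come from algebraic curves. This yields exactly solvable cones whose Riccati maps involve entropy or abelian integrals of genus three.

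## I. Introduction

How far does exact dynamic programming on cones reach? We study the question in the following form.

**General Problem:** *Let $D\subseteq\mathbb R^{N_v}\setminus\{0\}$ be an open convex cone. For each $x$ in an arbitrary set of states, let $V(x)\subseteq\mathbb R^{N_v}$ and suppose that*
$$H(x,r)=\min_{v\in V(x)}r^\top v$$
*is a real analytic function of $r\in D$. Decide whether there is a finite-dimensional lift $y(x)\in\mathbb R^{N_y}$ and a map $\varphi$ such that*
$$H(x,r)=\varphi(r)^\top y(x)\qquad\text{for all }x\text{ and all }r\in D.\tag{1}$$

The vector $v$ lists the functions of state and input that enter the cost and the dynamics. If (1) holds, the convex cone $\mathcal U$ generated by the pairs $(y(x),v)$ with $v\in V(x)$ satisfies
$$\min_{v:\,(y,v)\in\mathcal U}r^\top v=\varphi(r)^\top y.\tag{2}$$
Conversely, every cone satisfying (2) with analytic $\varphi$ gives an instance of (1), by letting $x$ run through generators of the state cone.

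For dynamics $y_+=Ay+Bv$ and stage cost $s^\top y+r^\top v$, property (2) reduces value iteration to
$$\lambda_+=s+A^\top\lambda+\varphi(r+B^\top\lambda),\tag{3}$$
as long as the argument of $\varphi$ stays in $D$. We therefore call $\varphi$ the *Riccati map*. Property (2) is the standing assumption of Pates and Rantzer [2]. Rantzer's treatment of minimax adaptive control [1] imposes it on a minimization followed by a maximization.

Two sources of lifts are familiar. With finitely many states, each can be lifted to a unit vector, which leads to positive systems. With quadratic costs, one can take $v=(ux^\top,uu^\top)$ and $y=xx^\top$.

Theorem 1 gives the complete list for analytic problems that are *fully curved* (Section II). This class contains every analytic problem with one input, and linear quadratic control with unrestricted weights. The list has three entries: open-loop families, linear quadratic families, and single-input families whose input penalty has a polynomial Legendre transform. Since (1) does not involve the dynamics, no determinism, invertibility or controllability is needed. Without full curvature we obtain only a necessary condition, for analytic families of states (Theorem 2).

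Existence of a lift does not determine the shape of the state cone. That is governed by the linear relations between the lifted states, which leads to a second question.

**Special problem — Single Input:** *Find all linear relations between analytic optimal costs $H(x,\cdot)$ with one input each.*

Theorem 3 answers it in terms of algebraic curves.

## II. Notation

The symbols $\nabla$ and $\nabla^2$ refer to the variable $r$. Subscripts $x$ and $u$ denote partial derivatives, and higher derivatives are treated as multilinear forms. The space of real symmetric $m\times m$ matrices is $\mathbb S^m$, with trace inner product $\langle\cdot,\cdot\rangle$. The *2-jet* of a function is its Taylor polynomial of degree two.

Let $h$ be analytic on $D$ and positively homogeneous of degree one. Its *number of inputs* $m$ is the maximal rank of $\nabla^2h$. Near a point where this rank is attained, select $m$ components $u(r)$ of $\nabla h$ with independent differentials. By the rank theorem, $\nabla h(r)=g(u(r))$ for an analytic immersion $g$. Euler's identities give
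$$h(r)=r^\top g(u),\qquad r^\top g_u(u)=0\qquad\text{at }u=u(r).\tag{4}$$
Differentiating the second equation gives $g_u^\top+(r^\top g_{uu})\,\partial u/\partial r=0$, so $r^\top g_{uu}$ is invertible. Thus $h(r)$ is the value of $r^\top g$ at a nondegenerate critical point. Any other coordinates $u$ on the image of $g$ serve equally well. If $h$ depends analytically on a parameter $x$ and the rank is constant, then $g$ is analytic in $(x,u)$.

For $h=H(x,\cdot)$, the minimizing $v$ is $\nabla h(r)$, so $u(r)$ is the optimal input. If $V(x)$ is smoothly parametrized by $m$ real variables, there are at most $m$ inputs.

At a given $u$, write
$$\Lambda=\{r\in\mathbb R^{N_v}:r^\top g_u=0\},\qquad \Phi_r=r^\top g_{uu}\in\mathbb S^m.$$
The space $\Lambda$ is the kernel of $\nabla^2h$. We call $h$ *fully curved* if, at some point, $r\mapsto\Phi_r$ maps $\Lambda$ onto $\mathbb S^m$. Equivalently, the first and second derivatives of $g$, or of $\nabla h$, span a space of dimension $m(m+3)/2$. This is automatic for $m\le1$.

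Two functions are *parallel* if their Hessians have the same range on a nonempty open set. By analyticity this then holds on a dense open set, so it is an equivalence relation. Parallel functions have local representations (4) with the same $u(r)$. These terms are applied to a state $x$ through $H(x,\cdot)$.

## III. Background

Linear solutions of the Bellman equation have been found for positive and compartmental systems [3]–[5], for semilinear problems [6], and for risk-sensitive control on cones [7]. Pates and Rantzer [2] ask when a map $\varphi$ satisfying (2) exists. They prove that this happens precisely when certain slices of the dual cone have least elements. Their criterion is the closest earlier result. It tests a given cone, but does not describe the cones that pass the test.

A closely related assumption is called linear Bellman completeness in reinforcement learning [8], [9]. The standard examples there are linear Markov decision processes and linear quadratic control. Finite-dimensional invariant spaces of nonlinear differential operators are studied in [10]. We know of no earlier classification of the families satisfying (1).

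Three classical ideas should be credited. That linear dependence can force ridge functions to be polynomials is known from characterizations of the normal distribution [11]. Step 5 below is a version of the local characterization of the Veronese variety, see [12], [13], for which we give a direct proof. Theorem 3 applies Abel's theorem and its converse, due to Lie, Wirtinger, Griffiths, and Henkin and Passare [14], [15]. Its case of four curves in $\mathbb R^3$ is Lie's theorem on double translation surfaces.

The proof of Theorem 1 continues the optimal cost to weights outside $D$, where $\Phi_r$ becomes singular. A finite lift bounds the order of the poles that appear there, and two rescalings turn this bound into a normal form.

## IV. Solution to the General Problem under Full Curvature

**Theorem 1.** *In the General Problem, suppose that every state is fully curved. Then the following are equivalent:*

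*(i) A finite-dimensional lift (1) exists.*

*(ii) The states can be divided into finitely many groups. The states in each group have a common number $m$ of inputs, and the group is of one of three types:*

- *(a) Open loop. For a fixed function $h$,*
$$\nabla^2H(x,r)=\psi(x,r)\nabla^2h(r),$$
*where the $\psi(x,\cdot)$ belong to a finite-dimensional space of scalar meromorphic functions.*

- *(b) Polynomial, with $m=1$. For a fixed vector $\ell$ and polynomials $P(x,\cdot)$ of bounded degree,*
$$H(x,r)=a(x)^\top r+(\ell^\top r)\,P\!\left(x,\frac{b(x)^\top r}{\ell^\top r}\right).$$

- *(c) Linear quadratic, with $m\ge2$. For a fixed linear map $R:\mathbb R^{N_v}\to\mathbb S^m$,*
$$H(x,r)=a(x)^\top r-\big(L(x)r\big)^\top R(r)^{-1}L(x)r.$$

*Moreover, the groups of type (a) with $m\ge2$ have the form $H(x,r)=\psi(x)h(r)+a(x)^\top r$.*

*Remark 1.* In type (a), the same input $u(r)$ is optimal throughout the group. Type (b) corresponds to $v=a(x)+b(x)u+\ell c(x,u)$, where $P(x,\xi)=\min_u[\xi u+c(x,u)]$. Degree two gives linear quadratic control. Type (c) corresponds to the cost $a(x)^\top r+2u^\top L(x)r+u^\top R(r)u$.

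*Remark 2.* For a semialgebraic cone satisfying (2), the map $\varphi$ is analytic outside a nowhere dense set. The analyticity assumption then holds on every $D$ avoiding that set. The theorem does not describe how the analytic pieces meet along switching surfaces.

*Proof.* A lift exists exactly when the functions $H(x,\cdot)$ span a finite-dimensional space. This holds for type (a), because the Hessian determines $H(x,\cdot)$ up to a linear function. It holds for types (b) and (c), because multiplication by a fixed power of $\ell^\top r$, or by $\det R(r)$, gives polynomials of bounded degree. Hence (ii) implies (i).

Assume (i). Choose the components of $\varphi$ as a basis of the span, and put $h_y=\varphi^\top y$ for *all* $y\in\mathbb R^{N_y}$. The states with no input form one group of type (a). Fix $m$ with $1\le m\le N_v$, and let $Y$ be the set of $y$ for which $h_y$ has $m$ inputs and is fully curved. Call $y\in Y$ *standard* if $h_y$ has the form (b) for $m=1$, or (c) for $m\ge2$, with some choice of coefficients.

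We will use the following fact twice:

(Div) For $m\ge2$, a real polynomial in $(n,e)\in\mathbb R^m\times\mathbb R^m$ that vanishes whenever $n^\top e=0$ is divisible by $n^\top e$.

It holds because $n^\top e$ is irreducible and changes sign [16, Thm. 4.5.1].

**Step 1: Reduction to curves of states.** Every parallel class in $Y$ is of type (a). For $m=1$ this is clear. For $m\ge2$, two parallel functions have representations $g,\tilde g$ with the same $u(r)$, and $\tilde g_u=g_uC(u)$ for a matrix $C$. For $r\in\Lambda$, the matrix $r^\top\tilde g_{uu}=\Phi_rC$ is symmetric. Since $\Phi_r$ is arbitrary in $\mathbb S^m$, we get $C=\psi(u)I$. Equality of mixed derivatives gives $\psi_{u_j}g_{u_i}=\psi_{u_i}g_{u_j}$, so $\psi$ is constant. This also proves the last sentence of the theorem.

Next, the standard points form finitely many groups. The rational functions among the $h_y$ form a finite-dimensional space, so they have a common denominator.

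In case (b), $h_y$ is not linear, so $b$ and $\ell$ are independent and $k=\deg P\ge2$. The reduced denominator is $(\ell^\top r)^{k-1}$. Hence $k$ is bounded, and up to scaling there are finitely many $\ell$.

In case (c), full curvature forces the entries of $Lr$ and the upper triangular entries of $R(r)$ to be independent linear forms. The reduced denominator is the irreducible polynomial $\det R(r)$, so up to scaling there are finitely many of these. The kernel of $R$ is the space of translations preserving $\det R(r)$. Two maps $R$ with proportional determinants therefore differ by a linear map of $\mathbb S^m$ that multiplies the determinant by a nonzero constant. By Frobenius' theorem [17], such a map has the form $X\mapsto\pm T^\top XT$. The matrix $T$ can be absorbed into $L$, which leaves finitely many $R$.

It remains to show that the nonstandard points lie in finitely many parallel classes. The rank conditions defining $Y$ make it a difference of two algebraic sets. After clearing denominators, (b) and (c) become polynomial equations in $y$ and finitely many coefficients, one equation for each $r$. By the Tarski–Seidenberg theorem, the nonstandard points form a semialgebraic set. Such a set is a finite union of analytic images of open cubes [16, Prop. 2.9.10]. It therefore suffices to prove:

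*Claim.* Let $y(x)$ be an analytic curve in $Y$, with $x$ in an open interval. If its points are not all parallel, then one of them is standard.

From now on, $H(x,r)=h_{y(x)}(r)$.

**Step 2: Active directions.** Near each pair $(x,r)$ of rank $m$ and full curvature, take a representation $g(x,u)$. Such pairs exist for every $x$. For $r\in\Lambda$, put $\beta_r=r^\top g_{xu}$, viewed as a vector in $\mathbb R^m$.

Suppose that at every such point there is $c\in\mathbb R^m$ with
$$\beta_r=\Phi_rc\qquad\text{for all }r\in\Lambda.\tag{5}$$
Differentiating (4) gives $u_x=-c$. Thus the $x$-derivative of $g_u(x,u(x,r))$ is $g_{xu}-g_{uu}c$, which is annihilated by $\Lambda$. Its columns lie in the range of $g_u$, so this range is locally independent of $x$. All points of the curve are then parallel, contrary to assumption.

Hence (5) has no solution at some point. This persists on a neighborhood $\mathcal N$ in $(x,u)$-space. Choose $\mathcal N$ so small that $g$ is fully curved there and each of its points equals $(x,u(x,r))$ for some $r\in D$.

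At a point of $\mathcal N$, call a unit vector $e$ *active* if there is $\bar r\in\Lambda$ with
$$\ker\Phi_{\bar r}=\mathbb Re,\qquad e^\top\beta_{\bar r}\ne0.\tag{6}$$
The active vectors contain a nonempty open subset of the unit sphere. For $m=1$ this is just the failure of (5).

For $m\ge2$, suppose that $\Phi_re=0$ always implied $e^\top\beta_r=0$. Then $\beta_r$ would be a linear function of $\Phi_r$. Taking $\Phi_r=nn^\top$ and using (Div) would give $e^\top\beta_r=(n^\top e)(n^\top c)$, and hence (5). So there are $e$ and $\bar r\in\Lambda_e:=\{r\in\Lambda:\Phi_re=0\}$ with $e^\top\beta_{\bar r}\neq0$. By full curvature, a perturbation of $\bar r$ within $\Lambda_e$ achieves (6). The same is possible for nearby $e$, because $\Lambda_e$ has constant dimension and varies continuously.

**Step 3: Bounded poles.** Take any point of $\mathcal N$ as the origin of $(x,u)$-space. Let $r\in\Lambda$ have $\det\Phi_r\ne0$. It need not belong to $D$. For small $x$, the function $r^\top g(x,\cdot)$ has a unique critical point near $u=0$. Write its value as
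$$K(x,r)=\sum_{j\ge0}K_j(r)x^j.$$
By implicit differentiation, each $K_j$ is a polynomial on $\Lambda$ divided by a power of $\det\Phi_r$.

On a nonempty open subset of $\Lambda$ we have $K(x,r)=\varphi(r)^\top y(x)$. There, every $K_j$ is a linear combination of the components of $\varphi$. The rational functions $K_j$ thus span a finite-dimensional space, and one power $(\det\Phi_r)^J$ is a denominator for all of them.

Take $e$ and $\bar r$ as in (6), and $r'\in\Lambda$ with $\Phi_{r'}=I$. Put $r_\epsilon=\bar r+\epsilon r'$. Then $\det\Phi_{r_\epsilon}$ has a simple zero at $\epsilon=0$, so $K_j(r_\epsilon)=O(\epsilon^{-J})$ for every $j$. For integers $p\ge1$ and $q\ge0$, consider
$$\epsilon^{-q}\big[K_x(\epsilon^p\xi,r_\epsilon)-K_x(0,r_\epsilon)\big].\tag{7}$$
The coefficient of $\xi^j$ is $O(\epsilon^{pj-q-J})$. Consequently, *if (7) extends analytically to $(\xi,\epsilon)=(0,0)$, its restriction to $\epsilon=0$ is a polynomial in $\xi$.*

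**Step 4: First rescaling.** Substitute $x=\epsilon^2\xi$ and $u=\epsilon se+\epsilon^2\eta$, with $\eta\perp e$, in the equation $r_\epsilon^\top g_u=0$. Division by $\epsilon^2$ gives the analytic equation
$$\xi\beta_{\bar r}+se+\Phi_{\bar r}\eta+\tfrac12s^2\,\bar r^\top g_{uuu}(e,e,\cdot)+O(\epsilon)=0.$$
It is satisfied by $(\xi,s,\eta)=0$ for every $\epsilon$, and the map $(s,\eta)\mapsto se+\Phi_{\bar r}\eta$ is invertible. Hence it determines $s$ and $\eta$ as analytic functions of $(\xi,\epsilon)$.

Since $K_x=r_\epsilon^\top g_x$, expression (7) with $p=2$ and $q=1$ equals $s\,e^\top\beta_{\bar r}+O(\epsilon)$. By Step 3, $s=s(\xi,0)$ is a polynomial. It satisfies
$$\xi\,e^\top\beta_{\bar r}+s+\tfrac12s^2\,\bar r^\top g_{uuu}(e,e,e)=0.$$
So $s$ is not constant, and comparison of degrees gives $\bar r^\top g_{uuu}(e,e,e)=0$.

The vectors $\bar r$ satisfying (6) form a nonempty open subset of $\Lambda_e$. Therefore
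$$g_{uuu}(e,e,e)\in\operatorname{range}g_u+\operatorname{range}g_{uu}(e,\cdot).\tag{8}$$
The space on the right has dimension $2m$ for every $e\ne0$, so (8) says that certain homogeneous polynomials in $e$ vanish. It thus extends from the active vectors to all $e$, at every point of $\mathcal N$.

**Step 5: Integration of (8).** For $m=1$, (8) says that the plane spanned by $g_u$ and $g_{uu}$ is independent of $u$. Hence
$$g(x,u)=g(x,0)+g_u(x,0)f_1(x,u)+g_{uu}(x,0)f_2(x,u)\tag{9}$$
with analytic scalar functions $f_1,f_2$.

For $m\ge2$, we will find input coordinates $z=u+O(|u|^2)$, analytic in $(x,u)$, such that
$$g=a(x)+\sqrt{1-G(x,z)}\,\sum_ib_i(x)z_i+\sum_{i\le j}c_{ij}(x)z_iz_j,\tag{10}$$
where $G(x,\cdot)$ is a quadratic form and all coefficients are analytic in $x$.

Fix $x$, and let $\mathcal F$ be the span of $1$ and the components of $g(x,\cdot)$. By (8) and polarization, third derivatives of $g$ are combinations of first and second derivatives. So a function in $\mathcal F$ is determined by its 2-jet at any point. By full curvature, every 2-jet occurs.

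For $f\in\mathcal F$ we can write $f_{uuu}(e,e,e)=\langle f_{uu},\Theta(e)\rangle+f_uW(e,e,e)$. The cubic forms $\Theta$ and $W$ are unique, analytic in $(x,u)$, and independent of $f$. By (8), $n^\top\Theta(e)n$ vanishes when $n^\top e=0$. Thus (Div) gives a symmetric bilinear map $\Gamma$, analytic in $(x,u)$, with
$$f_{uuu}(e,e,e)=3f_{uu}\big(e,\Gamma(e,e)\big)+f_uW(e,e,e).$$
Call the solutions of $\ddot u=-\Gamma(\dot u,\dot u)$ geodesics. Along a geodesic, polarization shows that $\pi=f_u$ obeys the linear equation
$$\ddot\pi\,w=2\dot\pi\,\Gamma(\dot u,w)+\pi W(\dot u,\dot u,w),\qquad w\in\mathbb R^m.\tag{11}$$

Fix a point $p$, and let $\exp_p$ be the geodesic exponential map. Let $f^n\in\mathcal F$ have the 2-jet $(n^\top(u-p))^2$ at $p$. It depends quadratically on $n$, so
$$\Psi(n,e):=f^n(\exp_pe)=n^\top S(e)n,\qquad S(e)\in\mathbb S^m.$$
If $n^\top e=0$, then $\pi=\dot\pi=0$ initially along $t\mapsto\exp_p(te)$. By (11), both $\Psi$ and $\partial\Psi/\partial e$ vanish on the hypersurface $n^\top e=0$.

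At points of this hypersurface with $n\ne0$, the differential $d\Psi$ is a multiple of $d(n^\top e)$. The multiple is zero because $\partial\Psi/\partial e=0$. So $S(e)n=0$ for $n\perp e$, that is, $S(e)=\mu(e)ee^\top$. The function $\mu=S_{11}/e_1^2$ is analytic, since $S_{11}$ vanishes to second order on $e_1=0$, and $\mu(0)=1$.

Put $z^p=\sqrt{\mu(e)}\,e$ with $e=\exp_p^{-1}u$. This is analytic in $(x,p,u)$, and on a small ball $\Omega$ it is a coordinate system for every $p\in\Omega$. The functions in $\mathcal F$ with a double zero at $p$ are exactly the quadratic forms in $z^p$.

Let $Z_p$ be the span of the components of $z^p$. If $\zeta\in Z_p$ vanishes at $p'\ne p$, then $\zeta^2\in\mathcal F$ has a double zero at $p'$. Comparing 2-jets shows that it is the square of an element of $Z_{p'}$, so $\zeta\in Z_{p'}$. Hence $\dim(Z_p\cap Z_{p'})=m-1$.

Fix $p'\ne0$ and put $Z=Z_0+Z_{p'}$, a space of dimension $m+1$. Suppose some function in $Z_0\cap Z_{p'}$ is nonzero at $p$. Then $Z_p\cap Z_0$ and $Z_p\cap Z_{p'}$ are distinct hyperplanes of $Z_p$, so $Z_p\subseteq Z$. Since $m\ge2$, such $p$ are dense, and the inclusion holds for all $p$ by continuity. By dimension, $Z_p$ consists of all functions in $Z$ that vanish at $p$.

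Thus $\zeta^2\in\mathcal F$ whenever $\zeta\in Z$ has a zero in $\Omega$. This includes all $\zeta$ near $z^0_1$, so every product of two elements of $Z$ lies in $\mathcal F$.

Put $z=z^0$ and complete its components to a basis of $Z$ by a function $E$ with $E(0)=1$. The products $E^2$, $Ez_i$, $z_iz_j$ have independent 2-jets and form a basis of $\mathcal F$. Expand the constant $1$ in this basis and complete the square. After adding a linear form in $z$ to $E$, this gives $1=E^2+G(z)$.

Finally, $Ez_1$ is the unique element of $\mathcal F$ with 2-jet $z_1$, so $E$ and $G$ are analytic in $x$. This proves (10). The change of coordinates leaves $\Lambda$, $\Phi_r$, $\beta_r$ and $K$ at the origin unchanged. We rename $z$ as $u$.

**Step 6: Second rescaling.** Let $e$ be active at the origin, with $\bar r$ and $r'$ as in Step 3. Both (9) and (10) give
$$\bar r^\top g(0,u)=\text{const}+\tfrac12u^\top\Phi_{\bar r}u.$$
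Put $\alpha(u)=r'^\top g(0,u)$ and $\sigma(u)=\bar r^\top g_x(0,u)$. Substitute $x=\epsilon\xi$ and $u=se+\epsilon\eta$, with $\eta\perp e$, in $r_\epsilon^\top g_u=0$. Division by $\epsilon$ gives
$$\Phi_{\bar r}\eta+\xi\sigma_u(se)^\top+\alpha_u(se)^\top+O(\epsilon)=0.$$
Its linear part in $(s,\eta)$ is the same as in Step 4, so it has an analytic solution. Write $s(\xi)$ for the solution at $\epsilon=0$. It satisfies $s'(0)=-e^\top\beta_{\bar r}\ne0$.

Step 3 with $p=1$ and $q=0$ shows that $\sigma(s(\xi)e)$ is a polynomial. The $e$-component of the equation gives $d\alpha=-\xi\,d\sigma$ along the curve $s(\xi)e$. Hence $\alpha(s(\xi)e)$ is a polynomial too.

*Case $m=1$.* Since $\bar r$ annihilates $g_u$ and $g_{uu}$ at the origin, (9) shows that $\sigma$ lies in the span of $1,f_1(0,\cdot),f_2(0,\cdot)$. So does $\alpha$, and $1,\sigma,\alpha$ have independent 2-jets. Therefore
$$g(0,u)=a+b\,\sigma(u)+\ell\,\alpha(u).$$
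A weight $r\in D$ with $u(0,r)=0$ has $b^\top r=0$ and $\ell^\top r\ne0$. Near it, the critical value of $r^\top g(0,\cdot)$ has the form (b), with the polynomial
$$P(\xi)=\xi\,\sigma(s(\xi)e)+\alpha(s(\xi)e).$$
The identity extends to $D$ by analyticity, so $y(0)$ is standard.

*Case $m\ge2$.* Put $\kappa=G(0,e)$. Both $\bar r$ and $r'$ annihilate the vectors $b_i(0)$. Hence (10) gives
$$\alpha(se)=\alpha(0)+\tfrac12s^2,\qquad \sigma(se)=\sigma_0+\sigma_1s\sqrt{1-\kappa s^2}+\sigma_2s^2,$$
where $\sigma_1=e^\top\beta_{\bar r}\neq0$. It follows that $P_1=s^2$ and $P_2=s\sqrt{1-\kappa s^2}$ are nonconstant polynomials in $\xi$. They satisfy
$$\big(1-2\kappa P_1+2\sqrt{-\kappa}\,P_2\big)\big(1-2\kappa P_1-2\sqrt{-\kappa}\,P_2\big)=1.$$
Both complex polynomial factors must be constant, which forces $\kappa=0$.

This holds for an open set of directions $e$, so $G(0,\cdot)=0$. Then $g(0,\cdot)$ is quadratic, and its critical value has the form (c). Again $y(0)$ is standard. This proves the Claim and the theorem. $\square$

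Full curvature cannot be omitted. With $r=(\rho,q)$ and $x_1,x_2,q\in\mathbb R^3$, the functions $-[(x_1^\top q)^4+(x_2^\top q)^4]/\rho^3$ have a finite lift. For independent $x_1,x_2$ they have two inputs, are not of type (c), and form infinitely many parallel classes. The following weaker conclusion holds without the assumption.

**Theorem 2.** *Suppose that a lift (1) exists, that $x$ ranges over a connected analytic manifold, and that $H$ is analytic in $(x,r)$. Let $m$ be the largest number of inputs. Then every nonempty open set of pairs $(x,r)$ contains an open product $\Omega\times D'$ with an analytic submersion $\theta:D'\to\mathbb R^k$, $0\le k\le m$, such that:*

*(i) In suitable input coordinates, the first $k$ components of the optimal input equal $\theta(r)$ for all $x\in\Omega$.*

*(ii) For every $x$, the graph of $H(x,\cdot)$ over each level set of $\theta$ lies in an algebraic variety of the same dimension as the level set.*

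*In particular, if $k=0$, every $H(x,\cdot)$ is an algebraic function.*

*Proof.* Let $\mathcal H$ be the span of the functions $H(x,\cdot)$. By analyticity, it is also spanned by the $x$-derivatives of all orders at any one state.

Choose $\Omega\times D'$ on which a representation $g(x,u)$ holds and a fixed $m\times m$ minor of $\partial u/\partial r$ is nonzero. For each $x\in\Omega$, this minor defines an echelon basis of $\ker\nabla^2H(x,r)$. Regard the basis vectors as vector fields $X(r)$. Their entries are rational in those of $\nabla^2H$. The input $u(x,\cdot)$ is locally constant on $r+\Lambda$, so the flow of $X$ is $r+tX(r)$.

After shrinking $D'$, the Lie algebra generated by all these fields has constant rank $N_v-k$, with $k\le m$. Its integral manifolds are the connected level sets of a submersion $\theta$. For each $x$, the map $\theta$ is locally constant on the level sets of $u(x,\cdot)$. So locally $\theta(r)=\Theta(x,u(x,r))$ with $\Theta_u$ of rank $k$. This gives (i).

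Call an analytic germ $t\mapsto\gamma(t)\in D'$, in any number of variables, *rational* if $\gamma$ and all derivatives of all members of $\mathcal H$, evaluated at $\gamma(t)$, are rational in $t$. Constant germs are rational. If $\gamma$ is rational, so is
$$\tilde\gamma(t,t')=\gamma(t)+t'X(\gamma(t)).$$
To see this, let $x$ be the state to which $X$ belongs. Repeated differentiation of $\nabla H=g(x,u)$ shows that all derivatives of $g$ at $(x,u(x,\gamma(t)))$ are rational in $t$. The same input is the nondegenerate critical point for the weight $\tilde\gamma$. By implicit differentiation, all derivatives of $H$ at $(x,\tilde\gamma)$ are rational in $(t,t')$. The assertion follows because the $x$-derivatives span $\mathcal H$.

If the brackets of a family of analytic vector fields span the tangent space at a point, some composition of their flows from that point has full rank at arbitrarily small times [18]. Apply this on a level set of $\theta$. An open piece of the graph is then parametrized by a rational map of generic rank $N_v-k$. It lies in an algebraic variety of that dimension, and by analyticity so does the whole connected graph. $\square$

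## V. The Single Input Special Case

A linear combination of parallel single-input functions is either linear or parallel to them. After collecting parallel terms, the Special Problem therefore concerns sums of pairwise non-parallel functions.

A single-input function has a curve $g(u)$ of optimal vectors. Its tangent directions $[g'(u)]$ form the *direction arc* in projective space. By (4), the optimal input is found by intersecting this arc with the hyperplane defined by $r$. The intersection is transversal because $r^\top g''\ne0$.

An *abelian differential* on a reduced projective curve is a global section of its dualizing sheaf. On a smooth curve this means a holomorphic one-form. We use the following result.

*Abel's theorem and its converse [14], [15].* Let $C_1,\dots,C_d$ be germs of smooth complex curves in $\mathbb{CP}^n$, $n\ge2$, that cross a hyperplane transversally at distinct points. Let $p_j$ be the intersection of $C_j$ with a variable nearby hyperplane, and let $\omega_j\not\equiv0$ be holomorphic one-forms on $C_j$. Then $\sum_jp_j^*\omega_j=0$ if and only if the germs lie on a reduced algebraic curve of degree $d$ and the $\omega_j$ are restrictions of one abelian differential.

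**Theorem 3.** *Let $N_v\ge3$. Let $h_1,\dots,h_d$ be analytic on $D$, positively homogeneous of degree one and pairwise non-parallel, with one input each. Let $g_j$ represent $h_j$ near a weight where the Hessians are nonzero and have distinct ranges. Then the following are equivalent:*

*(i) The sum $h_1+\dots+h_d$ is linear.*

*(ii) The direction arcs lie on a reduced algebraic curve $C$ of degree $d$, and there is a vector $\omega$ of abelian differentials on $C$ such that $dg_j=\omega$ along the $j$th arc.*

*Proof.* The direction arcs cross the hyperplane $r$ transversally at distinct points $p_j(r)$. Since $\nabla h_j=g_j(u_j(r))$, condition (i) is equivalent to
$$\sum_jp_j^*(dg_j)=0.$$
By analyticity, it makes no difference whether this is read for real or complex weights. Abel's theorem, applied to each component, shows that (ii) implies (i).

Assume (i). Choose a basis of vectors $w$ such that no form $w^\top dg_j$ vanishes identically. For each $w$, the converse theorem gives a curve of degree $d$ and an abelian differential extending these forms. The curve contains the Zariski closure of the arcs, which has degree at least $d$. So the curve equals this closure and is the same for all $w$. The differentials combine into $\omega$. $\square$

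*Remark 3.* Conversely, take a reduced real curve of degree $d$ that meets a hyperplane in $d$ distinct real points, transversally. Let $\omega$ be a real vector of abelian differentials that is proportional to the homogeneous coordinate vector and nonzero at these points. Integration gives arcs $g_j$, each with a nondegenerate critical point of $r^\top g_j$. Replacing $g_j$ by $-g_j$ where necessary makes all of these minima. So every such pair $(C,\omega)$ gives a signed relation between actual optimal costs.

In particular, consider a polyhedral state cone satisfying (2) with analytic $\varphi$, whose extreme rays have one input each and are pairwise non-parallel. Either it is linearly isomorphic to an orthant, or each linear relation between its generators comes from an algebraic curve. We have not determined the corresponding relations for several inputs.

## VI. Examples with Explicit Solution

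**Fourth moments.** For $x\in\mathbb R^n$, let $v=(\tfrac34|u|^{4/3},\,ux)$ and $r=(\rho,q)$ with $\rho>0$. Then
$$H(x,r)=-\frac{(x^\top q)^4}{4\rho^3},\qquad u=-\left(\frac{x^\top q}{\rho}\right)^3.$$
This is type (b), and $y=x^{\otimes4}$ is a lift.

General quartic costs behave differently. They correspond to $v=(ux^{\otimes3},u^2x^{\otimes2},u^3x,u^4)$. For $x\neq0$ this curve is not planar, so it is not of type (b). Parallel states have proportional $x$. For $n\ge2$, Theorem 1 therefore excludes every finite lift, even on a small neighborhood of a pair $(x,r)$ with a unique nondegenerate minimizer.

**Entropy.** Let the states be the pairs $(S,T)$ of disjoint nonempty subsets of $\{1,\dots,N_v\}$, with
$$v=-\mathbf 1_S\log u-\mathbf 1_T\log(1-u),\qquad 0<u<1.$$
For positive weights, put $r_S=\sum_{i\in S}r_i$. The optimal input is $u=r_S/r_{S\cup T}$, and the optimal cost is
$$h_{S,T}=r_{S\cup T}\log r_{S\cup T}-r_S\log r_S-r_T\log r_T.$$
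For $N_v=3$, Shannon's grouping rule reads
$$h_{1,2}+h_{12,3}=h_{2,3}+h_{1,23}.$$
These four states generate a cone over a quadrilateral. The curve in Theorem 3 is a union of four lines.

**Genus three.** Let $p(t)=(t^2-1)(t^2-4)$. The plane quartic $p(t)=u^4$ is smooth, with holomorphic differentials $(1,t,u)\,du/p'(t)$. For $j\in\{\pm1,\pm2\}$, let $t_j(u)$ be the branch with $t_j(0)=j$. For small $\delta>0$, put
$$h_j(r)=\min_{|u|\le\delta}\int_0^u\frac{r_1+r_2t_j(w)+r_3w}{|p'(t_j(w))|}\,dw.$$
The signs of $p'$ at the four roots alternate. Near $r=(0,0,1)$, Theorem 3 gives
$$h_{-2}+h_1=h_{-1}+h_2,$$
with no linear term because all four gradients vanish at $(0,0,1)$. The state cone is again a cone over a quadrilateral, and the Riccati map in (3) consists of abelian integrals of genus three.

**Cones for minimax adaptive control.** Every lift yields proper cones satisfying the linearity hypothesis of [1]. Append $|y(x)|$ as a coordinate if necessary, so that the closed convex cone $\mathcal X$ generated by the lifted states is proper in its span. Take a proper cone $D_0\subseteq D\cup\{0\}$ and put
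$$\mathcal U=\{(y,v):y\in\mathcal X,\ r^\top v\ge\varphi(r)^\top y\text{ for all }r\in D_0\setminus\{0\}\}.$$
This cone is proper. For $y\in\mathcal X$ the function $h_y=\varphi^\top y$ is concave, so $v=\nabla h_y(r)$ is feasible and attains (2) for $r\in D_0\setminus\{0\}$. For $r\notin D_0$ the infimum is $-\infty$.

If $Ay+Bv\in\mathcal X$ on $\mathcal U$, let
$$\mathcal V=\{(y,v,Ay+Bv+w):(y,v)\in\mathcal U,\ w\in\mathcal X\}.$$
The supremum of a linear function over the last component is either linear in $(y,v)$ or identically infinite. Hence the pair $\mathcal U,\mathcal V$ satisfies the linearity hypothesis of [1, Theorem 1].

## References

[1] A. Rantzer, "Minimax optimal adaptive control for systems on cones," arXiv:2511.22758, 2025.

[2] R. Pates and A. Rantzer, "Optimal control on positive cones," *IEEE Conf. Decision and Control*, 2024, arXiv:2407.18774.

[3] A. Rantzer, "Explicit solution to Bellman equation for positive systems with linear cost," *IEEE Conf. Decision and Control*, 2022.

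[4] Y. Li and A. Rantzer, "Exact dynamic programming for positive systems with linear optimal cost," *IEEE Trans. Automatic Control*, 2024.

[5] F. Blanchini, P. Bolzern, P. Colaneri, G. De Nicolao and G. Giordano, "Optimal control of compartmental models: The exact solution," *Automatica*, vol. 147, 2023.

[6] Y. Li and D. Bertsekas, "Semilinear dynamic programming: Analysis, algorithms, and certainty equivalence properties," preprint, 2025.

[7] M. Al Ahdab and J. Leth, "Risk-sensitive stochastic optimal control on positive cones," arXiv:2611.06887, 2026.

[8] N. Golowich and A. Moitra, "Linear Bellman completeness suffices for efficient online reinforcement learning with few actions," arXiv:2406.11640, 2024.

[9] R. Wu, A. Sekhari, A. Krishnamurthy and W. Sun, "Computationally efficient RL under linear Bellman completeness for deterministic dynamics," arXiv:2406.11810, 2024.

[10] V. Galaktionov and S. Svirshchevskii, *Exact Solutions and Invariant Subspaces of Nonlinear Partial Differential Equations in Mechanics and Physics*. Chapman & Hall/CRC, 2007.

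[11] S. Ghurye and I. Olkin, "A characterization of the multivariate normal distribution," *Ann. Math. Statist.*, vol. 33, 1962.

[12] P. Griffiths and J. Harris, "Algebraic geometry and local differential geometry," *Ann. Sci. École Norm. Sup.*, vol. 12, 1979.

[13] T. Sasaki, "On the Veronese embedding and related system of differential equations," *Lecture Notes in Mathematics*, vol. 1481, Springer, 1991.

[14] P. Griffiths, "Variations on a theorem of Abel," *Invent. Math.*, vol. 35, 1976.

[15] G. Henkin and M. Passare, "Abelian differentials on singular varieties and variations on a theorem of Lie–Griffiths," *Invent. Math.*, vol. 135, 1999.

[16] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] G. Frobenius, "Über die Darstellung der endlichen Gruppen durch lineare Substitutionen," *Sitzungsber. Preuss. Akad. Wiss.*, 1897.

[18] A. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.
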